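\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{LEM}[THE]{Lemma}
\newtheorem{PRO}[THE]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}
\newcommand{\bN}{\mathbf N}
\newcommand{\bC}{\mathbf C}
\newcommand{\bH}{\mathbf H}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bb}{\widehat{\mathbf b}}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\ab}{\bar\alpha}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Rank Score Tests for Regression under a Nuisance Autoregression with Arbitrary Roots}
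\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the autoregression rank score test of no regression in a linear model with AR($p$) errors, $p$ fixed. If the periodogram of the regressors has no peak of order $n$, the test criterion converges to $\chi^2$ uniformly over all autoregression coefficients in $\R^p$. Stable, unit, complex, multiple and explosive roots may occur together. We assume suitably bounded starting errors, moment and growth conditions on the regressors and scores, and a fixed, centered innovation law with regular tails. The variance may be infinite, and the scores are not trimmed. For $p\ge2$, finite variance and monotone scores, the periodogram condition is also necessary, even if only stationary coefficients are admitted.
\end{abstract}

\section{Introduction}

A rank test is useful because its critical value does not depend on the unknown parts of the model. The regression rank scores of Gutenbrunner and Jure\v{c}kov\'a (1992), dual to the regression quantiles of Koenker and Bassett (1978), retain this property asymptotically under a nuisance regression (Gutenbrunner et al., 1993). Koul and Saleh (1995) and Hallin and Jure\v{c}kov\'a (1999) developed their autoregressive counterpart. Arslan, G\"uney, Jure\v{c}kov\'a and Tua\c{c} (2020) used it to test the absence of regression under autoregressive errors, and Jure\v{c}kov\'a, Koul and Picek (2026) studied the corresponding estimator. The autoregressive results in these papers concern one fixed stationary process. The theory with untrimmed scores also needs light tails, a limitation discussed by Jure\v{c}kov\'a (2008, Remark 2.2).

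The size of a test, however, is a supremum over the nuisance parameter. The algebraic invariance of the rank scores does not control this supremum, because the lagged observations enter the constraints of their linear program. It is therefore natural to ask when the test really removes the nuisance autoregression.

For least squares with fixed roots, general results are due to Lai and Wei (1983) and Chan and Wei (1988). Sarkar and Rakhlin (2019) gave finite-sample bounds with constants that depend on the system. At a unit root, tests on stationary regressors keep their usual limits (Sims et al., 1990), while the test on a trend does not (Dickey and Fuller, 1981). Harmonic regressors also govern the finite-sample size results of P\"otscher and Preinerstorfer (2018). The uniform limit theorems that we know restrict the configuration of the roots. Mikusheva (2007) admits one root near the unit circle, and Magdalinos and Petrova (2025) one root anywhere on the real line. Holberg and Ditlevsen (2023) treat vector autoregressions without explosive roots, seasonal unit roots or higher-order integration.

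In the present paper the roots are unrestricted. Under the conditions of Sections 2 and 3, we prove that the rank score test has its nominal asymptotic size over all of $\R^p$ whenever the maximal periodogram ordinate of the regressors is $o(n)$. For $p\ge 2$, finite variance and monotone scores we prove the converse. We also show that a filtered version of the test has, for arbitrary roots, the local power of the rank test that knows the autoregression; this needs finite Fisher information and linearly independent lags of the regressors. The main tool is an exact formula for the expected Gram determinant of filtered Gaussian noise. It follows from Borchardt's identity, which Peres and Vir\'ag (2005) used in a similar way for the zeros of Gaussian power series.

\section{Statement of the model}

We observe $y_{1-p},\dots,y_n$, where
\begin{align}
y_t&=\beta_0+\bx_t^\top\bbeta+\varepsilon_t, && t=1-p,\dots,n,\\
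\varepsilon_t&=\varphi_1\varepsilon_{t-1}+\dots+\varphi_p\varepsilon_{t-p}+u_t, && t=1,\dots,n.
\end{align}
The regressors $\bx_t=\bx_{nt}\in\R^s$ are nonrandom. The innovations $u_t$ are i.i.d.\ with distribution function $F$ and density $f$, and we put $U_t=F(u_t)$. The orders $p,s\ge1$ and the law $F$ do not depend on $n$. Write
$$\Phi(z)=1-\varphi_1z-\dots-\varphi_pz^p=\prod_{j=1}^p(1-\rho_jz),\qquad |\rho_1|\ge\dots\ge|\rho_p|.$$
The coefficients are called stationary if $|\rho_1|<1$; this is not assumed. The hypothesis is
$$\bH_0:\ \bbeta=\mathbf 0,\qquad \theta=(\beta_0,\bphi,\boldsymbol\varepsilon^0)\in\Theta\ \text{ unspecified}.$$
Here $\boldsymbol\varepsilon^0=(\varepsilon_{1-p},\dots,\varepsilon_0)^\top$ is nonrandom and, for an arbitrary fixed $K_0\geq 0$,
\begin{equation}\label{Theta}
\Theta=\{\theta:\ \beta_0\in\R,\ \bphi\in\R^p,\ (1+\|\bphi\|)\|\boldsymbol\varepsilon^0\|\le K_0\}.
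\end{equation}
Thus all of $\R^p$ is covered with zero starting errors, and any bounded set of coefficients with bounded starting errors. By conditioning, the latter may be replaced by tight random vectors independent of $u_1,u_2,\dots$. The errors have no drift term; in the stationary case such a term is absorbed in $\beta_0$.

\section{Rank tests for $\bH_0$}

Let $\bY_n$ have the rows $(1,y_{t-1},\dots,y_{t-p})$, $t=1,\dots,n$, and let $\bH_n$ be the orthogonal projection on its column space. The autoregression rank scores $\hat a_t(\alpha)$, $0<\alpha<1$, are any jointly measurable solution of
\begin{equation}\label{LP}
\sum_{t=1}^n y_ta_t=\max,\qquad \bY_n^\top(\mathbf a-(1-\alpha)\mathbf 1)=\mathbf 0,\qquad \mathbf a\in[0,1]^n .
\end{equation}
The score generating function satisfies:
\begin{enumerate}
\item[\bf(J)] $J:(0,1)\to\R$ has locally bounded variation, $\int_0^1(\alpha(1-\alpha))^{b_0}\,|dJ(\alpha)|<\infty$ for some $0<b_0<\frac12$, and $A^2(J)=\int_0^1(J-\bar J)^2>0$, where $\bar J=\int_0^1J$.
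\end{enumerate}
This includes the Wilcoxon, van der Waerden and median scores. Put
$$\hat b_t=\int_0^1\big(\hat a_t(\alpha)-(1-\alpha)\big)\,dJ(\alpha),\qquad \bb_n=(\hat b_1,\dots,\hat b_n)^\top .$$
These are the usual scores $-\int J\,d\hat a_t$, centered at $\bar J$. With $\mathbf X_n$ the matrix with rows $(\bx_t-\bar\bx)^\top$, $t=1,\dots,n$, the criterion of Arslan et al.\ (2020) is
\begin{equation}
\mathcal T_n=\frac{\mathbf S_n^\top\mathbf Q_n^{-1}\mathbf S_n}{A^2(J)},\quad
\mathbf S_n=n^{-1/2}\mathbf X_n^\top(\mathbf I-\bH_n)\bb_n,\quad
\mathbf Q_n=n^{-1}\mathbf X_n^\top(\mathbf I-\bH_n)\mathbf X_n .
\end{equation}
A generalized inverse is used if $\mathbf Q_n$ is singular.

We impose the following conditions on the innovations, with $g(\alpha)=f(F^{-1}(\alpha))$ and some constant $K$.
\begin{enumerate}
\item[\bf(F1)] $f$ is positive and continuous on the interval $\{0<F<1\}$, nondecreasing near its left end and nonincreasing near its right end.
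\item[\bf(F2)] $g(2\alpha)\le Kg(\alpha)$ and $g(1-2\alpha)\le Kg(1-\alpha)$ for all small $\alpha$.
\item[\bf(F3)] $x^2\,\Pp(|u_1|>x)+x\,|\E\, u_1I\{|u_1|\le x\}|\le K\,\E\, u_1^2I\{|u_1|\le x\}$ for all large $x$.
\end{enumerate}
Condition (F3) defines the centered Feller class. Under finite variance it just says that $\E u_1=0$. The three conditions hold for the centered normal, logistic, Laplace, uniform and exponential laws. They also hold for all Student and all symmetric stable laws, including the Cauchy law.

The conditions on the regressors are:
\begin{enumerate}
\item[\bf(X1)] The smallest eigenvalue of $n^{-1}\mathbf X_n^\top\mathbf X_n$ is bounded away from $0$ for large $n$, $n^{-1}\sum_{t=1-p}^n\|\bx_t\|^4=O(1)$, and $\max_t\|\bx_t\|=O(n^\epsilon)$ for every $\epsilon>0$.
\item[\bf(X2)] $\displaystyle\sup_{\omega\in\R}\Big\|\frac1n\sum_{t=1}^n(\bx_t-\bar\bx)e^{\ii\omega t}\Big\|\to0$ as $n\to\infty$.
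\end{enumerate}
Condition (X2) says that the maximum of the periodogram is $o(n)$. It holds for almost every realization of an i.i.d.\ treatment assignment or of a stationary Gaussian ARMA process (An et al., 1983). It fails for the trend $t/n$, for a level shift at a fixed fraction of the sample, and for seasonal dummies.

We also consider a filtered criterion $\widetilde{\mathcal T}_n$. It is $\mathcal T_n$ with $\bx_t$ replaced by $\bx_t-\sum_j\hat\varphi_j\bx_{t-j}$, where $\widehat\bphi$ is the slope of a least absolute deviations fit of $(y_t)$ on $\bY_n$. This fit is dual to (\ref{LP}) at $\alpha=\frac12$.

\section{Asymptotic behavior of the tests of $\bH_0$}

\begin{THE}\label{main}
Assume (F1)--(F3), (J) and (X1), and let $\bH_0$ hold.
\begin{enumerate}
\item[(i)] If (X2) holds, then, with $\Theta$ as in (\ref{Theta}),
$$\lim_{n\to\infty}\ \sup_{\theta\in\Theta}\ \sup_{x}\big|\Pp_\theta(\mathcal T_n\le x)-\Pp(\chi_s^2\le x)\big|=0 .$$
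\item[(ii)] Let $p\ge2$, $\E u_1^2<\infty$, and let $J$ be nondecreasing. If (X2) fails, then there are a level $\alpha_0\in(0,1)$ and parameters $\theta_n$, with stationary coefficients and zero starting errors, such that
$$\limsup_{n\to\infty}\Pp_{\theta_n}\big(\mathcal T_n>\chi^2_s(1-\alpha_0)\big)>\alpha_0 .$$
\end{enumerate}
\end{THE}

Here $\chi^2_s(1-\alpha_0)$ denotes the $(1-\alpha_0)$-quantile. In the setting of (ii), the test thus has the correct asymptotic size at every level if and only if (X2) holds. The condition involves only the known regressors.

\begin{THE}\label{power}
Assume (F1)--(F3), (J), (X1) and (X2). Suppose that the smallest eigenvalue of the sample covariance matrix of $(\bx_t^\top,\dots,\bx_{t-p}^\top)^\top$, $1\le t\le n$, is bounded away from $0$ for large $n$.
\begin{enumerate}
\item[(i)] The conclusion of Theorem \ref{main}(i) holds for $\widetilde{\mathcal T}_n$.
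\item[(ii)] Let $f$ be absolutely continuous on $\R$ with finite Fisher information. For all $\theta_n\in\Theta$ and all $\bbeta_n$ with $(1+\|\bphi_n\|)\|\bbeta_n\|=O(n^{-1/2})$,
$$\sup_x\big|\Pp_{\theta_n,\bbeta_n}(\widetilde{\mathcal T}_n\le x)-\Pp(\chi^2_s\{\eta_n^2\}\le x)\big|\to0,\qquad
\eta_n^2=\frac{\gamma^2(J,F)}{A^2(J)}\sum_{t=1}^n(d_t-\bar d)^2 .$$
Here $\eta_n^2$ is the noncentrality parameter, $d_t=(\bx_t-\sum_j\varphi_{nj}\bx_{t-j})^\top\bbeta_n$, and $\gamma(J,F)=-\int J(F(x))f'(x)\,dx$.
\end{enumerate}
\end{THE}

This is the local power of the classical rank test applied to the data after filtering with the true coefficients.

\section{Proofs}

It suffices to argue along an arbitrary sequence $\theta_n\in\Theta$. The positive constants $c,K$ may change from line to line and depend on neither $n$ nor $\theta$. We write $\bC_n=\mathbf X_n(\mathbf X_n^\top\mathbf X_n)^{-1/2}$ and $\bJ_n=(J(U_t)-\bar J)_{t\le n}$. Since $\bH_n\bb_n=\mathbf 0$,
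\begin{equation}\label{Tform}
A^2(J)\,\mathcal T_n=(\bC_n^\top\bb_n)^\top(\mathbf I-\bC_n^\top\bH_n\bC_n)^{-1}\bC_n^\top\bb_n .
\end{equation}
We work under $\bH_0$ except in the proof of Theorem \ref{power}(ii).

\subsection{A determinant identity}

Let $B$ be the $n\times n$ backshift matrix and $\mathbf P$ the centering projection. For a complex power series $h(z)=\sum_{l\ge0}h_lz^l$, taken modulo $z^n$, put
$$\check h_m=h_{n-m}\quad(1\le m\le n),\qquad \Gamma(h)=\sum_{m=1}^nm|\check h_m|^2 .$$
Thus $\Gamma(h)$ is the squared Frobenius norm of $h(B)$. Listed in reverse order, the coordinates of $h(B)\bu$ form the vector
\begin{equation}\label{rev}
T_{\bu}\check h,\qquad\text{where } T_{\bu}=\sum_{k=1}^nu_kS^{k-1},\quad S=B^\top .
\end{equation}

\begin{LEM}\label{borch}
Let $\bxi$ have i.i.d.\ standard complex normal coordinates, and let $h^1,\dots,h^p$ be orthonormal for $\Gamma$. Then
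$$\E\det\big(\langle h^i(B)\bxi,h^j(B)\bxi\rangle\big)_{i,j}=1 .$$
Moreover, $\E\det(\langle \mathbf Ph^i(B)\bxi,\mathbf Ph^j(B)\bxi\rangle)_{i,j}\ge c$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $p$.
\end{LEM}

\begin{proof}
Extend $\bxi$ to an infinite sequence. The Gram matrix of the columns of $T_{\bxi}$ has entries $G_{mm'}=\sum_{i\le m\wedge m'}\xi_{m-i+1}\bar\xi_{m'-i+1}$. With $\xi(z)=\sum_k\xi_kz^{k-1}$ and $\bar\xi(w)=\sum_k\bar\xi_kw^{k-1}$,
$$\sum_{m,m'\geq1}G_{mm'}z^{m-1}w^{m'-1}=\frac{\xi(z)\bar\xi(w)}{1-zw}.$$
Wick's formula and Borchardt's identity (the second equality below; see Peres and Vir\'ag, 2005) give
$$\E\det\Big(\frac{\xi(z_i)\bar\xi(w_j)}{1-z_iw_j}\Big)
=\operatorname{per}\Big(\frac1{1-z_iw_j}\Big)\det\Big(\frac1{1-z_iw_j}\Big)
=\det\Big(\frac1{(1-z_iw_j)^2}\Big).$$
Comparing coefficients, the mean of every $p\times p$ minor of $(G_{mm'})$ is the corresponding minor of $\operatorname{diag}(1,2,\dots)$. The Cauchy--Binet formula proves the first assertion.

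The Gram matrix in that assertion has $\E\det=1$ and $\E\operatorname{tr}=p$. By the equivalence of Gaussian moments, $\E\det^2\le\E\operatorname{tr}^{2p}\le K$. Since $\lambda_{\min}\ge\det/\operatorname{tr}^{p-1}$, the Paley--Zygmund and Markov inequalities give $\Pp(\lambda_{\min}\ge2c_1)\ge2c_2$, with $c_1,c_2\in(0,1)$ depending only on $p$.

Put $m=\lfloor c_1c_2n/p\rfloor$. Apply this bound to an orthonormal basis of the space of all $h'=(1-z^m)h$, $h\in\operatorname{span}(h^i)$. The variance of $(h'(B)\bxi)_t$ is nondecreasing in $t$, so the coordinates $t\le m$ contribute at most $pm/n\le c_1c_2$ to the mean trace. Hence, with probability at least $c_2$, for all such $h$,
$$4\|\mathbf Ph(B)\bxi\|^2\ge\sum_{t>m}|(h'(B)\bxi)_t|^2\ge c_1\Gamma(h')\ge c_1(1+n/m)^{-2}\,\Gamma(h).$$
The first inequality holds because differences at lag $m$ remove constants, and the last because $\|(\mathbf I-B^m)^{-1}\|\le1+n/m$. The second assertion follows.
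\end{proof}

\subsection{A nonrandom normalization of the lags}

\begin{PRO}\label{geom}
Assume (F1) and (F3). There are nonrandom nonsingular matrices $\mathbf A_n$ such that the rows $\bz_t^\top$ of $\bY_n\mathbf A_n$ satisfy
\begin{equation}\label{tight}
\sum_t\|\bz_t\|^2=O_p(1),\qquad \Big\|\Big(\sum_t\bz_t\bz_t^\top\Big)^{-1}\Big\|=O_p(1).
\end{equation}
Moreover,
\begin{equation}\label{slope}
\sup_{\mathbf a\ne\mathbf 0}\ \|\mathbf a\|\Big/\Big\|\mathbf P\Big(\sum_{j=1}^pa_jy_{t-j}\Big)_{t\le n}\Big\|=O_p\big((1+\|\bphi\|)n^{-1/2}\big).
\end{equation}
\end{PRO}

\begin{proof}
\emph{Step 1: time scales.} Consider the complex spaces
$$\mathcal R_i=\Big\{\frac{z\,a(z)}{\prod_{j\le i}(1-\rho_jz)}:\deg a<i\Big\},\qquad
\mathcal R^i=\Big\{\frac{z\,a(z)}{\prod_{j\ge i}(1-\rho_jz)}:\deg a\le p-i\Big\}.$$
They are subspaces of $\mathcal R=\mathcal R_p$, of dimensions $i$ and $p-i+1$. Put $n^*=\lfloor n/(p+2)\rfloor$ and
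$$n_i=n^*\wedge\inf\{k\ge1:|\rho_i|^k\ge4p\}.$$
Let $v_k=(\sum_{m\ge k}|\check h_m|^2)^{1/2}$ be the norm of the $k$th column of $h(B)$. Let $\Gamma_j(h)$ be the sum of $v_k^2$ over the block $jpn_i<k\le(j+1)pn_i$, so that $\sum_{j\ge0}\Gamma_j(h)=\Gamma(h)$. We claim that
\begin{align}
\Gamma_j(h)&\le K4^{-j}\,\Gamma(h), && h\in\mathcal R_i,\label{decay}\\
\sum_{m\le\eta n_i}m|\check h_m|^2&\le K\eta\,\Gamma(h), && h\in\mathcal R^i,\quad 0<\eta\le\tfrac12 .\label{spread}
\end{align}

If $n_i=n^*$, the number of blocks is bounded and (\ref{decay}) is trivial. Otherwise take $k=n_i$. Then $h(z)\prod_{j\le i}(z^k-\rho_j^{-k})$ is a polynomial of degree at most $ik$, and $h_0=0$. So for $m>pk$ we have $|\check h_m|\le\sum_{j=1}^i\kappa_j|\check h_{m-jk}|$, where $\kappa_j\geq0$ and $\sum_j\kappa_j\le(1+\frac1{4p})^p-1\le\frac12$. Hence $v_m\le\frac12v_{m-pk}$, which proves (\ref{decay}).

For (\ref{spread}) we may assume $n_i\ge2$. Take $k=n_i-1$, so that $|\rho_j|^k<4p$ for $j\ge i$. Now $h(z)\prod_{j\ge i}(1-\rho_j^kz^k)$ is a polynomial of degree at most $pk<n-k$. So $|\check h_m|^2\le K\sum_{j=1}^p|\check h_{m+jk}|^2$ for $m\le k$. The left side of (\ref{spread}) is therefore at most $K\eta n_iv_{k+1}^2\le K\eta\Gamma(h)$.

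\emph{Step 2: upper bound.} Put $\mu(x)=\E\min(u_1^2,x^2)$ and $q(x)=\mu(x)/x^2$. For real $k\ge2$ define $b(k)$ by $q(b(k))=1/k$. By (F3), $-xq'(x)=2x^{-2}\E u_1^2I\{|u_1|\le x\}\ge cq(x)$ for large $x$. Hence, for some $R$,
\begin{equation}\label{doubling}
b(\lambda k)\le K\lambda^Rb(k),\qquad\lambda\ge1,\ k\ge2 .
\end{equation}
Set $\tau_i=b(2n_i)/\sqrt{n_i}$. Then $\tau_i^2=2\mu(b(2n_i))\ge c$.

To $\mathbf a\in\mathbb C^p$ we attach $h=\sum_ja_jz^j/\Phi(z)\in\mathcal R$ and the vector $\mathbf e(h)=(\sum_ja_j\varepsilon_{t-j})_{t\le n}$. Since $\Phi h=\sum_ja_jz^j$,
\begin{equation}\label{abound}
\|\mathbf a\|\le K(1+\|\bphi\|)\max_{l\le p}|h_l|\le K(1+\|\bphi\|)\sqrt{\Gamma(h)/n}.
\end{equation}
We have $\mathbf e(h)=h(B)\bu+h(B)\boldsymbol\nu+\boldsymbol\nu'$, where $\nu_t=\sum_{j\ge t}\varphi_j\varepsilon_{t-j}$ and $\nu'_t=\sum_{j\ge t}a_j\varepsilon_{t-j}$. The last two terms are nonrandom. By (\ref{Theta}) and (\ref{abound}) their norms are at most $K\sqrt{\Gamma(h)}$.

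Choose a $\Gamma$-orthonormal basis of $\mathcal R$ with $h^i\in\mathcal R_i$. Fix $i$ and a large $\lambda$. In the $j$th block replace $u_k$ by $u_kI\{|u_k|\le x_j\}$, where $x_j=b(\lambda(j+1)^2n_i)$. This changes $\bu$ with probability at most $\sum_jpn_iq(x_j)\le2p/\lambda$. After the replacement, the total variance of $h^i(B)\bu$ is at most
$$\sum_j\mu(x_j)\Gamma_j(h^i)\le\sum_jx_j^2\,\Gamma_j(h^i)/n_i .$$
By (F3), the norm of its mean is at most
$$K\sum_j\frac{\mu(x_j)}{x_j}\big(pn_i\Gamma_j(h^i)\big)^{1/2}\le K\sum_jx_j\big(\Gamma_j(h^i)/n_i\big)^{1/2}.$$
Now (\ref{decay}) and (\ref{doubling}) give
\begin{equation}\label{upper}
\|\mathbf e(h^i)\|=O_p(\tau_i).
\end{equation}

\emph{Step 3: coefficients of the determinant.} Let $\Lambda(\bu)=\mathbf P\mathbf e(h^1)\wedge\dots\wedge\mathbf P\mathbf e(h^p)$, normalized so that $\|\Lambda\|^2$ is the Gram determinant. This is a vector-valued polynomial in $\bu$ of degree $p$. Write its part of degree $p$ as $\sum_{\mathbf k}A(\mathbf k)u_{k_1}\cdots u_{k_p}$, with $A$ symmetric in $\mathbf k\in\{1,\dots,n\}^p$, and put $w(\mathbf k)=\|A(\mathbf k)\|^2$. Evaluated at $\bxi$, this part has mean squared norm $p!\sum w(\mathbf k)$. So $\sum w(\mathbf k)\ge c$ by Lemma \ref{borch}.

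Let $D_{\mathbf m}=(p!)^{-1/2}\det(\check h^i_{m_j})$. By (\ref{rev}), up to reversal of coordinates, $A(\mathbf k)$ is the average of $(\mathbf PS^{k_1-1}\otimes\dots\otimes\mathbf PS^{k_p-1})D$ over the permutations of $\mathbf k$. Therefore
$$w(\mathbf k)\le\pi(\mathbf k):=\sum_{\mathbf m\ge\mathbf k}|D_{\mathbf m}|^2 .$$
Here $\pi$ is a probability law: draw $\mathbf m$ with probability $|D_{\mathbf m}|^2\prod_jm_j$, and then draw the $k_j$ independently and uniformly from $\{1,\dots,m_j\}$.

The probability that $i$ or more coordinates of $\mathbf m$ are at most $\eta n_i$ does not exceed $K\eta$. Indeed, $|D_{\mathbf m}|$ is the same for all orthonormal bases of $\mathcal R$, so we may use one with $p-i+1$ members in $\mathcal R^i$. In each term of the bound $|D_{\mathbf m}|^2\le\sum_\sigma\prod_j|\check h^{\sigma(j)}_{m_j}|^2$, one of these members is evaluated at a coordinate $\le\eta n_i$, and (\ref{spread}) applies.

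Let $\pi^\circ$ be the part of $\pi$ coming from those $\mathbf m$ with $m_i>\eta n_i$ for all $i$, and put $w^\circ=\min(w,\pi^\circ)$. Outside a set of probability $K\eta$, the increasing rearrangement of $\mathbf m$ is of this kind. By symmetry, $\sum w\le p!\sum w^\circ+K\eta$. Fix $\eta$ so small that $\sum w^\circ\ge 4c_3$ for a constant $c_3>0$.

\emph{Step 4: lower bound.} Given $u_t$, draw $\lambda_t$ uniformly from $(0,f(u_t))$. Let $I_t$ be the component of the open set $\{0<F<1,\ f>\lambda_t\}$ that contains $u_t$, and let $\ell_t>0$ be its length. Given these intervals, $\bu$ is uniform on $\prod_tI_t$. Expanding $\Lambda$ in products of Legendre polynomials and keeping those of total degree $p$, we get
\begin{equation}\label{legendre}
\E\big(\|\Lambda\|^2\mid I_1,\dots,I_n\big)\ge c\sum_{\mathbf k}w(\mathbf k)\prod_i\ell_{k_i}^2 .
\end{equation}
By (F1), $\ell_t\ge|u_t|/2$ when $|u_t|$ is large. Thus $\E\min(\ell_1^2,x^2)\ge c\mu(x)$ for $x\ge b(2)$.

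Fix a small $\delta>0$ and call $i$ active if $\delta n_i\ge2$. For active $i$ let $X^i_t$ be $\min(\ell_t^2,b(\delta n_i)^2)$ divided by its mean. Then $\E X_t^i=1$ and $0\le X^i_t\le K\delta n_i$. Also $\ell_t^2\ge c(\delta)\tau_i^2X_t^i$ by (\ref{doubling}). Discard those $\mathbf k$ in which an active coordinate equals another coordinate. Their $\pi^\circ$-mass is at most $p^2\delta/\eta\le c_3$. Summing over the remaining $\mathbf k$, put
$$\Xi=\sum_{\mathbf k}w^\circ(\mathbf k)\prod_{i\ \rm active}X^i_{k_i},\qquad\text{so that }\E\,\Xi\ge3c_3 .$$
The terms with indices $\mathbf k,\mathbf k'$ are independent unless $k_i=k'_j$ for some active $i,j$. Such pairs $(i,j)$ form a matching. For a given nonempty matching, the product of the $X$-factors has mean at most $\prod_{(i,j)}K\delta n_i$. The $\pi^\circ\otimes\pi^\circ$-mass of that matching is at most $\prod_{(i,j)}(\eta n_i)^{-1}$. Hence $\operatorname{Var}\Xi\le K\delta$.

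The terms of $\Xi$ with $\ell_{k_i}<\delta'$ for some inactive $i$ have total mean at most $p\,\Pp(\ell_1<\delta')$. For inactive $i$ we have $\tau_i\le b(4/\delta)$. So the right side of (\ref{legendre}) is at least $c(\delta,\delta')\prod_i\tau_i^2$, except with probability $K\delta+K\Pp(\ell_1<\delta')$. This probability can be made arbitrarily small.

Carbery and Wright (2001) proved that a nonzero real polynomial $Q$ of degree at most $d$ satisfies $\Pp(|Q|\le x\,\E|Q|)\le Kd\,x^{1/d}$ under the uniform law on any convex body, with an absolute constant $K$. Applying this conditionally to $Q=\|\Lambda\|^2$, we obtain $\prod_i\tau_i/\|\Lambda\|=O_p(1)$.

Together with (\ref{upper}), this shows that the Gram matrix of $n^{-1/2}\mathbf 1$, $\mathbf e(h^1)/\tau_1,\dots,\mathbf e(h^p)/\tau_p$ has trace $O_p(1)$ and reciprocal determinant $O_p(1)$. These vectors are the columns of $\bY_n\mathbf E_n$ for a nonrandom nonsingular complex matrix $\mathbf E_n$. To get (\ref{tight}), choose a real $\mathbf A_n$ with $\|\mathbf E_n^{-1}\mathbf A_n\mathbf v\|=\|\mathbf v\|$ for all real $\mathbf v$. Finally, $\tau_i\ge c$ gives $\sup_{h\in\mathcal R}\sqrt{\Gamma(h)}/\|\mathbf P\mathbf e(h)\|=O_p(1)$, and (\ref{slope}) follows from (\ref{abound}).
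\end{proof}

\subsection{Orthogonality of the regressors and the lags}

\begin{LEM}\label{orth}
Assume (X1). Let $\bw$ be a column of $\bC_n$ and $\Delta=n^{-1}\sup_\omega|\sum_tw_te^{\ii\omega t}|^2$. Then $\E\|\bH_n\bw\|\le K\Delta^{1/6}$.
\end{LEM}

\begin{proof}
Extend $(u_t)$ to an i.i.d.\ sequence on $\mathbb Z$. For an integer interval $I$, let $\mathcal V_I$ be the space of sequences $v$ supported on $I$ such that, for some $a_0,\dots,a_p$,
$$v_t-\sum_{j=1}^p\varphi_jv_{t-j}=a_0+\sum_{j=1}^pa_ju_{t-j}\qquad\text{whenever } t-p,\ t\in I .$$
Its dimension is at most $2p+1$. Let $\Pi_I$ be the projection on it. The columns of $\bY_n$ lie in $\mathcal V_{[1,n]}$, and restriction to a subinterval $I'$ maps $\mathcal V_I$ into $\mathcal V_{I'}$.

Extend $\bw$ by zero and let $\bw^{(k)}$ be its shift by $k$. By stationarity of $(u_t)$, the law of $\|\Pi_{[k+1,k+n]}\bw^{(k)}\|$ does not depend on $k$. For $0\le k<m\le n$, the interval $[k+1,k+n]$ consists of $[m,n]$ and $m-1$ further points. Since $\sum_tw_t^4\le K/n$,
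$$\|\Pi_{[k+1,k+n]}\bw^{(k)}\|\le\|\Pi_{[m,n]}\bw^{(k)}\|+K(m/n)^{1/4}.$$
Parseval's identity gives $\sum_k\langle v,\bw^{(k)}\rangle^2\le n\Delta\|v\|^2$ for every $v$. Hence $\sum_k\|\Pi_{[m,n]}\bw^{(k)}\|^2\le(2p+1)n\Delta$. Averaging over $k<m$,
$$\E\|\bH_n\bw\|\le\big((2p+1)n\Delta/m\big)^{1/2}+K(m/n)^{1/4}.$$
As $1/n\le\Delta\le1$, we may take $m=\lceil n\Delta^{2/3}\rceil$.
\end{proof}

\subsection{Representation of the rank score statistic}

Under an explosive root a few rows can dominate $\bY_n$. The following result allows for this. Let $\varrho_\alpha(x)=x(\alpha-I\{x\le0\})$, and let $\hat\delta(\alpha)$ minimize $\sum_t\varrho_\alpha(u_t-F^{-1}(\alpha)-\bz_t^\top\delta)$ over $\delta\in\R^{p+1}$.

\begin{PRO}\label{repr}
Assume (F1), (F2), (J) and (X1). Let the rows $\bz_t^\top$ of $\bY_n\mathbf A_n$ satisfy (\ref{tight}) for some nonrandom nonsingular $\mathbf A_n$. Then $\|\bH_n\bJ_n\|=O_p(1)$, and $\hat\delta(\alpha)=O_p(1)$ for each $\alpha$. If, in addition, $\|\bH_n\bC_n\|=o_p(1)$ or $\max_t\|\bz_t\|=o_p(1)$, then
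\begin{equation}\label{hajek}
\bC_n^\top\bb_n=\bC_n^\top(\mathbf I-\bH_n)\bJ_n+o_p(1).
\end{equation}
\end{PRO}

\begin{proof}
Fix $\epsilon>0$; the constants may depend on it. After rescaling $\bz_t$, the event
$$\Omega_0=\Big\{\sum\bz_t\bz_t^\top\succeq\mathbf I,\ \sum\|\bz_t\|^2\le K\Big\}$$
has probability at least $1-\epsilon$ for large $n$. Replace $\bz_t$ by $\mathbf 0$ once $\sum_{j\le t}\|\bz_j\|^2$ exceeds $K$. Nothing changes on $\Omega_0$, the sequence stays predictable, and now $\sum\|\bz_t\|^2\le K$ surely. On $\Omega_0$ we have $\|\bH_n\mathbf v\|\le\|\sum\bz_tv_t\|$ for every $\mathbf v$. A second moment bound then gives the assertion on $\bH_n\bJ_n$.

Put $\psi_t=\alpha-I\{U_t\le\alpha\}$ and $\hat\psi_t=\hat a_t(\alpha)-(1-\alpha)$. We treat $\alpha\le\frac12$; the other half is symmetric.

\emph{Step 1: rescaling.} By (F1) and (F2), $f$ is bounded, and for some $r\ge2$,
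$$K^{-1}\le g(\alpha'')/g(\alpha')\le K(\alpha''/\alpha')^r,\qquad 0<\alpha'\le\alpha''\le\tfrac34 .$$
The same holds for $g(1-\cdot)$. Let $\ab$ be the power of $\frac12$ with $\ab/2<\alpha\le\ab$, and put $e_t=(u_t-F^{-1}(\alpha))g(\ab)/\ab$. Since $(F^{-1})'=1/g$, for $y>0$ and $L\ge1$ we get
\begin{gather}
\Pp(-y<e_t<0)\ge c\ab\min(y,1),\qquad \Pp(0<e_t<y)\ge c\min(\ab y,1),\label{low}\\
\Pp(|e_t|\le y)\le K\ab y\quad\text{if } y\le c,\label{up}\\
e_t<-L\ \Rightarrow\ U_t<K_1\ab L^{-1/r},\qquad e_t>L/\ab\ \Rightarrow\ 1-U_t<K_1L^{-1/r}.\label{tails}
\end{gather}
Define
$$m_t(v)=\int_0^v(I\{e_t\le y\}-\alpha)\,dy,\qquad \mathcal M(\delta)=\sum_tm_t(\bz_t^\top\delta),\qquad \mathcal D=-\min\mathcal M .$$
Note that $m_t(v)=\varrho_\alpha(e_t-v)-\varrho_\alpha(e_t)$. The constraints of (\ref{LP}) allow us to replace $y_t$ by $e_t$ in its objective. On $\Omega_0$, linear programming duality therefore gives
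\begin{equation}\label{gap}
\mathcal D=\sum_te_t(\psi_t-\hat\psi_t)=\sum_t|e_t|\,|\psi_t-\hat\psi_t| .
\end{equation}
Fix a small $\nu>0$. Let $\kappa$ run through the powers of $2$ with $\kappa\ge\kappa_0\ab^{-\nu}$, where $\kappa_0$ is large. Put $N=\kappa/\ab$ and $L=\kappa^{1-1/(2r)}$. Let $G(v)=v^2$ for $|v|\le1$ and $G(v)=2|v|-1$ otherwise.

\emph{Step 2: a predictable envelope.} Define
$$\mathcal B_t=\Big\{\delta:\|\delta\|\le2N,\ \sum_{j\le t}G(\bz_j^\top\delta)\le2N\Big\},\qquad V_t=\sup_{\delta\in\mathcal B_t}|\bz_t^\top\delta| .$$
The $\mathcal B_t$ are predictable, decreasing, symmetric convex bodies, and all contain a ball of radius $c$. We claim that
\begin{equation}\label{env}
\sum_tG(V_t)\le KN\log N .
\end{equation}
This is an analogue of the log-determinant bound of Lai and Wei (1982). Split time into consecutive blocks, closing a block when its sum of $G(V_t)$ first exceeds $K_2N$. Each block sum is at most $(K_2+2)N$.

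Consider a closed block $(t_0,t_1]$ and put $d=p+1$. By Auerbach's lemma there are $\delta_1,\dots,\delta_d\in\mathcal B_{t_0}$ with $\mathcal B_{t_0}\subset\{\sum x_j\delta_j:|x_j|\le1\}$. In the block, $G(V_t)\le d^2\sum_jG(\bz_t^\top\delta_j)$. So for some $j$ the block sum of $G(\bz_t^\top\delta_j)$ exceeds $K_2N/d^3$. It follows that $\eta\delta_j\notin\mathcal B_{t_1}$ for $\eta=(2d^3/K_2)^{1/2}<1$. Among parallel chords of a symmetric convex body, the central one is the longest. Hence $\operatorname{vol}\mathcal B_{t_1}\le\eta\, d!\operatorname{vol}\mathcal B_{t_0}$. For large $K_2$ each closed block thus at least halves the volume. There are at most $K\log N$ blocks, which proves (\ref{env}).

Let $\Omega_1$ be the part of $\Omega_0$ on which, for all $\ab$, $\kappa$ and $t$,
$$V_t>L\ \Rightarrow\ U_t\ge K_1\ab L^{-1/r},\qquad V_t>L/\ab\ \Rightarrow\ 1-U_t\ge K_1L^{-1/r}.$$
By (\ref{env}), at most $KN(\log N)/x$ indices have $V_t>x\ge1$. Since $V_t$ is predictable, a given pair $(\ab,\kappa)$ violates the requirement with probability at most
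$$K\kappa L^{-1-1/r}\log N\le K\kappa^{-1/(4r)}\log(\kappa/\ab).$$
Summing over all pairs, $\Pp(\Omega_0\setminus\Omega_1)\le\epsilon$ if $\kappa_0$ is large. The event $\Omega_1$ does not depend on $\alpha$.

Let $\bar m_t$ be $m_t$ with $e_t$ clipped to $[-L,L/\ab]$. By (\ref{tails}), on $\Omega_1$ we have $m_t(\bz_t^\top\delta)=\bar m_t(\bz_t^\top\delta)$ for all $t$ and all $\delta\in\mathcal B_n$.

\emph{Step 3: an exponential bound.} For $\lambda=c_0/L$ with $c_0$ small, there is $c_*\in(0,1)$ such that
\begin{equation}\label{mgf}
\log\E\, e^{-\lambda\bar m_t(v)}\le-c_*\lambda\ab\,G(v),\qquad v\in\R .
\end{equation}
We choose first $c_1$ small and then $c_0\leq c_1$ much smaller, and distinguish four cases.
\begin{itemize}
\item If $v<0$, then $\bar m_t(v)=\alpha|v|-Z$ with $Z=\min(|v|,e_t^-,L)$. By (\ref{low}), $\E\bar m_t(v)\ge c\ab G(v)$. Also $\E Z^2\le\ab LG(v)$. Use $e^x\le1+x+x^2$ for $x=\lambda Z\le1$.
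\item If $0\le v\le c_1/\lambda$, then $\bar m_t(v)\ge Z-\alpha v$ with $Z=\int_0^vI\{e_t\le y,\,U_t\le3\alpha/2\}\,dy$. Here $\E Z\ge\alpha v+c\ab G(v)$ and $\lambda\E Z^2\le2\lambda\ab v^2\le2c_1\ab G(v)$. Use $e^{-x}\le1-x+x^2$ for $x\geq0$.
\item If $c_1/\lambda<v\le4L/\ab$, then $\bar m_t(v)\ge\frac v2I\{e_t\le\frac v2\}-\ab v$. So the left side of (\ref{mgf}) is at most $\lambda\ab v-c(1-e^{-c_1/2})\min(\ab v,1)$. Since $\lambda\ab v\le4c_0\min(\ab v,1)$, this is at most $-2\lambda\ab v$.
\item If $v>4L/\ab$, then $\bar m_t(v)\ge v/2-L/\ab\ge v/4$ surely.
\end{itemize}

\emph{Step 4: a bound for $\mathcal D$.} For fixed $\delta$, (\ref{mgf}) yields an exponential supermartingale. Hence, except with probability $\exp(-c\kappa^{1/(2r)})$,
$$\sum_t\bar m_t(\bz_t^\top\delta)\ge c_*\ab\sum_tG(\bz_t^\top\delta)-c_*\kappa/4 .$$
Take an $N^{-r-4}$-net of the ball $\|\delta\|\le N$ with at most $N^K$ points. As $N\le\kappa^{1+1/\nu}$, the inequality holds on the whole net except with probability $K\kappa^{-3}$.

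On this ball, $\sum_tG(\bz_t^\top\delta)$ has Lipschitz constant at most $KN$. That of $\mathcal M$ is at most
$$\Big\|\sum_t\bz_t\psi_t\Big\|+\sum_t\|\bz_t\|\,I\{|e_t|\le N\|\bz_t\|\}.$$
Its mean is at most $K+KN\ab/g(\ab)\le KN^r$, so it exceeds $N^{r+3}$ with probability at most $K\kappa^{-3}$.

On $\Omega_0$ we have $\sum_tG(\bz_t^\top\delta)\ge G(\|\delta\|)$, because $x\mapsto G(\sqrt x)$ is increasing and subadditive. So the set $\{\sum_tG(\bz_t^\top\delta)\le N\}$ lies in the ball, and the net points nearest to its elements lie in $\mathcal B_n$. On $\Omega_1$, outside the two exceptional events, we conclude that
$$\mathcal M(\delta)\ge c_*\ab\sum_tG(\bz_t^\top\delta)-c_*\kappa/2\qquad\text{whenever }\sum_tG(\bz_t^\top\delta)\le N .$$
The right side is positive on the boundary of this set, while $\mathcal M(0)=0$. By convexity all minimizers lie inside the set, and $\mathcal D\le\kappa$. Letting $\kappa$ vary, we see that $\hat\delta(\alpha)=O_p(1)$ on $\Omega_1$, and that
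\begin{equation}\label{Dmom}
\E(\mathcal D^2;\Omega_1)\le K\ab^{-2\nu}.
\end{equation}

\emph{Step 5: domination.} For a column $\bw$ of $\bC_n$ put $R_n(\alpha)=\bw^\top(\hat\psi-\psi)+\bw^\top\bH_n\psi$. The second term has second moment at most $K\alpha$ on $\Omega_0$. By (\ref{gap}) and $|\hat\psi_t-\psi_t|\le1$,
$$|\bw^\top(\hat\psi-\psi)|\le\ab^{1/2}\mathcal D+\sum_t|w_t|\,I\{|e_t|\le\ab^{-1/2}|w_t|\}.$$
If $\max|w_t|\le c\ab^{1/2}$, then by (\ref{up}) and (\ref{Dmom}) this has mean at most $K\ab^{1/2-\nu}$ on $\Omega_1$. Its second moment on $\Omega_1$ is bounded.

Otherwise we use $\max w_t^2\le Kn^{\nu-1}$, which follows from (X1) and gives $n\le K\ab^{-1/(1-\nu)}$. Since $\sum_t(1-\hat a_t(\alpha))=n\alpha$,
$$\E|\bw^\top(\hat\psi-\psi)|\le2n\alpha\max|w_t|\le K\ab^{\,1-(1+\nu)/(2-2\nu)} .$$
For small $\nu$ both exponents exceed $b_0$. Thus $\E(|R_n(\alpha)|;\Omega_1)\le K\alpha^{b_0}$ for all $\alpha\le\frac12$. For fixed $\alpha$ the first case applies eventually, so $R_n(\alpha)I_{\Omega_1}$ is uniformly integrable.

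\emph{Step 6: fixed $\alpha$.} This step is the usual weighted empirical process argument (cf.\ Koul and Saleh, 1995). Let $\omega_t$ and $v_t$ be predictable, with $\sum(\omega_t^2+v_t^2)\le K$ and $\max|\omega_t|=o_p(1)$. Write $u_t'=u_t-F^{-1}(\alpha)$. Then
\begin{equation}\label{lin}
\sum_t\omega_t\big(I\{u'_t\le v_t\}-I\{u'_t\le0\}\big)=g(\alpha)\sum_t\omega_tv_t+o_p(1).
\end{equation}
Indeed, the martingale part has variance at most $K\E\sum\omega_t^2|v_t|\le K\E\max|\omega_t|\to0$. In the compensator, the terms with $|v_t|\le x$ have a total linearization error that tends to $0$ with $x$, uniformly in $n$. The other terms contribute at most $K\max|\omega_t|/x$.

By complementary slackness, $1-\hat a_t(\alpha)$ lies between $I\{u_t'<\bz_t^\top\hat\delta\}$ and $I\{u_t'\le\bz_t^\top\hat\delta\}$. Apply (\ref{lin}) to the positive and negative parts of $\omega_t$ and to $v_t=\bz_t^\top\delta\pm\eta\|\bz_t\|$, with $\delta$ in a finite $\eta$-net of a large ball. Ties $u_t'=v_t$ have probability zero. Letting $\eta\to0$ and using $\hat\delta=O_p(1)$, we get on $\Omega_1$
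\begin{equation}\label{lin2}
\sum_t\omega_t(\psi_t-\hat\psi_t)=g(\alpha)\sum_t\omega_t\hat v_t+o_p(1),\qquad\hat v_t=\bz_t^\top\hat\delta(\alpha).
\end{equation}
With $\omega_t=w_t$ this reads $R_n(\alpha)=\bw^\top(\bH_n\psi-g(\alpha)\hat{\mathbf v})+o_p(1)$. The vector in parentheses lies in the range of $\bH_n$ and has norm $O_p(1)$. So $R_n(\alpha)=o_p(1)$ on $\Omega_1$ if $\|\bH_n\bC_n\|=o_p(1)$. If instead $\max\|\bz_t\|=o_p(1)$, apply (\ref{lin2}) to the coordinates of $\bz_t$. Since $\sum\bz_t\hat\psi_t=\mathbf 0$, the vector in parentheses then has norm $o_p(1)$, with the same conclusion.

By Step 5, (J) and dominated convergence, $\int\E(|R_n(\alpha)|;\Omega_1)\,|dJ(\alpha)|\to0$, the integral being over $(0,\frac12]$. Finally, $\int_0^1\hat\psi_t\,dJ=\hat b_t$ and $\int_0^1\psi_t\,dJ=J(U_t)-\bar J$ almost surely. As $\epsilon$ was arbitrary, (\ref{hajek}) follows.
\end{proof}

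\subsection{Proofs of Theorems \ref{main}(i) and \ref{power}}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Lemma \ref{orth} and (X2) give $\|\bH_n\bC_n\|=o_p(1)$. Propositions \ref{geom} and \ref{repr} then give $\bC_n^\top\bb_n=\bC_n^\top\bJ_n+o_p(1)$. By (\ref{Tform}),
$$\mathcal T_n=\|\bC_n^\top\bJ_n\|^2/A^2(J)+o_p(1).$$
The Lindeberg theorem yields the limit $\chi_s^2$. The limit law is continuous and the sequence $\theta_n$ was arbitrary, so the convergence is uniform in $x$ and $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
(i) From $\hat\delta(\frac12)=O_p(1)$ and (\ref{slope}) we get $\|\widehat\bphi-\bphi\|=O_p((1+\|\bphi\|)n^{-1/2})$. So the unit vectors in the directions $(1,-\widehat\bphi^\top)$ and $(1,-\bphi^\top)$ differ by $o_p(1)$.

The stacked regressors satisfy (X1) and (X2) on $1\le t\le n$. By the preceding proof, their orthonormalized matrix $\widetilde\bC_n$ satisfies $\|\bH_n\widetilde\bC_n\|=o_p(1)$ and $\widetilde\bC_n^\top(\bb_n-\bJ_n)=o_p(1)$. For a filter of unit length, the centered filtered design is $\sqrt n\,\widetilde\bC_n$ times a matrix that is Lipschitz in the filter and has singular values in $[c,K]$. The criterion is invariant to the scale of the filter. Hence
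$$\widetilde{\mathcal T}_n=\|\bC_{n,\bphi}^\top\bJ_n\|^2/A^2(J)+o_p(1),$$
where $\bC_{n,\bphi}$ is the centered, orthonormalized design filtered with the true $\bphi$. This proves (i).

(ii) Under the alternative, $y_t-\beta_0$ is an autoregression with innovations $u_t+d_t$ and starting values $\varepsilon_t+\bx_t^\top\bbeta_n$, $t\le0$. The null parameter with these starting values satisfies (\ref{Theta}) with $K_0+1$ for large $n$. Moreover $\sum d_t^2=O(1)$ and $\max|d_t|\to0$. The two laws thus differ by a contiguous location shift of i.i.d.\ variables (H\'ajek and \v{S}id\'ak, 1967, Chapter VI). So the representation in (i) persists, with $\bJ_n$ evaluated at $u_t+d_t$. By Le Cam's third lemma, applied along subsequences, $\bC_{n,\bphi}^\top\bJ_n-\gamma(J,F)\bC_{n,\bphi}^\top\mathbf d$ tends in law to $\mathcal N(\mathbf 0,A^2(J)\mathbf I)$. Finally, $\|\bC_{n,\bphi}^\top\mathbf d\|^2=\sum(d_t-\bar d)^2$.
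\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}

We place roots at the frequency of a peak, at distance $\lambda/n$ from the unit circle. We then show that for large $\lambda$ the limit of $\mathcal T_n$ has mean greater than $s$. By (F3), $\E u_1=0$, and we may assume $\E u_1^2=1$.

\emph{Step 1: choice of the parameter.} Along a subsequence there are $\omega_n\in[0,\pi]$ with $\|\sum_t\mathbf c_te^{-\ii\omega_nt}\|\ge c\sqrt n$, where $\mathbf c_t^\top$ are the rows of $\bC_n$. Along a further subsequence, one of two cases occurs.
\begin{itemize}
\item $n(\omega_n-\omega)$ converges for $\omega=0$ or $\omega=\pi$. Put $k=1$ and $\mathbb K=\R$.
\item $n\sin\omega_n\to\infty$. Put $\omega=\omega_n$, $k=2$ and $\mathbb K=\mathbb C$.
\end{itemize}
The step functions equal to $\sqrt{kn}\,\mathbf c_te^{-\ii\omega t}$ on $(\frac{t-1}n,\frac tn]$ are bounded in $L^2([0,1],\mathbb K^s)$. We may assume that they converge weakly to some $\br$. Testing against $e^{\ii x\tau}$ with $x=\lim n(\omega_n-\omega)$ shows that $m=\int_0^1\|\br\|^2>0$.

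Fix $\lambda>0$ and put $\rho=(1-\lambda/n)e^{\ii\omega}$. Take $\Phi(z)=1-\rho z$ if $k=1$, and $\Phi(z)=(1-\rho z)(1-\bar\rho z)$ if $k=2$. Take $\beta_0=0$ and zero starting errors. Put $u_t=0$ for $t\le0$ and $\zeta_t=\sum_{j\le t}\rho^{t-j}u_j$. By partial fractions, the column space of $\bY_n$ is spanned by
\begin{equation}\label{basis}
n^{-1/2},\qquad \frac kn\re(\vartheta e^{\ii\omega}\zeta_{t-1})\quad(\vartheta\in\mathbb K),\qquad n^{-1/2}u_{t-j}\quad(1\le j\le p-k).
\end{equation}

\emph{Step 2: the limit law.} The functional central limit theorem gives, jointly,
$$\sqrt{k/n}\sum_{t\le n\tau}e^{-\ii\omega t}u_t\Rightarrow W(\tau),\qquad
\sqrt{k/n}\,e^{-\ii\omega\lfloor n\tau\rfloor}\zeta_{\lfloor n\tau\rfloor}\Rightarrow Y(\tau),\qquad \bC_n^\top\bu\Rightarrow\bN .$$
Here $W$ is a Brownian motion in $\mathbb K$ with $k$ independent standard real components, and $Y(\tau)=\int_0^\tau e^{-\lambda(\tau-\sigma)}dW(\sigma)$. The vector $\bN$ is $\mathcal N(\mathbf 0,\mathbf I_s)$. It is the sum of $\re\bxi$, where now $\bxi=\int\bar\br\,dW$, and a centered normal vector independent of $W$. For $k=2$ we have used that $n^{-1}\sum_{t\le n\tau}e^{2\ii\omega t}\to0$ uniformly in $\tau$. The integrators are martingales with bounded variances, so the associated stochastic integrals converge jointly with them (Kurtz and Protter, 1991, Theorem 2.2). Put
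$$M=\int\bar Y\,dW,\qquad V=\int|Y|^2,\qquad\hat\vartheta=M/V,\qquad\mathbf a=\int\bar\br\,Y .$$
If $\omega=0$, replace $Y$ by $Y-\int Y$ in $M$ and $V$. In this case $\int\br=\mathbf 0$, because $\sum\mathbf c_t=\mathbf 0$.

The last group in (\ref{basis}) is asymptotically orthonormal. It is asymptotically orthogonal to $\bC_n$ and to the other two groups; note that $\sum_t\zeta_{t-1}u_{t-j}=O_p(n)$. The first two groups are asymptotically orthogonal unless $\omega=0$. Taking $\vartheta=1$, and also $\vartheta=\ii$ if $k=2$, we thus have (\ref{tight}) and $\max\|\bz_t\|=o_p(1)$. So (\ref{hajek}) holds. Furthermore,
$$\bC_n^\top(\mathbf I-\bH_n)\bu\Rightarrow\mathbf Z=\bN-\re(\mathbf a\hat\vartheta),\qquad
\bC_n^\top\bH_n\bC_n\Rightarrow\mathbf B=\re(\mathbf a\bar{\mathbf a}^\top)/V .$$
For a real unit vector $\mathbf v$ we have $\mathbf v^\top\mathbf B\mathbf v\le\int|\mathbf v^\top\br|^2\le1$. Equality throughout would force $Y$ into a fixed finite-dimensional space. So $\mathbf I-\mathbf B$ is almost surely invertible.

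Since $J$ is nondecreasing and not constant, the correlation $\kappa$ of $u_t$ and $J(U_t)$ is positive. Write $(J(U_t)-\bar J)/A(J)=\kappa u_t+\sqrt{1-\kappa^2}\,u_t^*$, where $u_t^*$ is standardized and uncorrelated with $u_t$; the second term is absent if $\kappa=1$. The limits $(W^*,\bN^*)$ formed from $u_t^*$ are independent of $(W,\bN)$. Given $(W,\bN)$, the limit $\mathbf Z^*$ of $\bC_n^\top(\mathbf I-\bH_n)\bu^*$ is therefore $\mathcal N(\mathbf 0,\mathbf I-\mathbf B)$. By (\ref{Tform}), $\mathcal T_n\Rightarrow\mathcal T$ along the subsequence, where
\begin{equation}\label{mean}
\E\,\mathcal T-s=\kappa^2\big(\E\,\mathbf Z^\top(\mathbf I-\mathbf B)^{-1}\mathbf Z-s\big)\ge\kappa^2\big(\E\|\mathbf Z\|^2+\E\,\mathbf Z^\top\mathbf B\mathbf Z-s\big).
\end{equation}

\emph{Step 3: expansion as $\lambda\to\infty$.} Orders of magnitude below hold in every $L^q$, $q<\infty$. By Fubini's theorem, $\lambda\mathbf a=\bxi_\lambda=\int\bar\br_\lambda\,dW$, where
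$$\br_\lambda(\sigma)=\lambda\int_\sigma^1e^{-\lambda(\tau-\sigma)}\br(\tau)\,d\tau\ \longrightarrow\ \br(\sigma)\quad\text{in }L^2 .$$
Suppose first that $\omega\ne0$, and put $v=k/(2\lambda)$. We have $M=O(\lambda^{-1/2})$, and It\^o's formula for $|Y|^2$ gives
$$V=v+\lambda^{-1}\re M+O(\lambda^{-2}).$$
The variable $V$ is a nonnegative Gaussian quadratic form with eigenvalues at most $\lambda^{-2}$. Hence $\E e^{-xV/\E V}\le(1+x/l)^{-l}$ for $x>0$, where $l=\lambda^2\E V/2\to\infty$. It follows that $v/V=O(1)$. Consequently,
\begin{equation}\label{theta}
\hat\vartheta=\frac Mv-\frac2k\,\frac{M\re M}{v}+O(\lambda^{-1/2}).
\end{equation}
By the martingale central limit theorem, $M/\sqrt v$ converges jointly with $(\bN,\bxi_\lambda)$. Its limit has $k$ independent standard normal components and is independent of $(\bN,\bxi)$. All joint moments converge.

Let $\Xi=\bN^\top\bxi_\lambda$. Then $\E\,\Xi\to m$. Apply Wick's formula to $M=\iint_{\sigma<\tau}e^{-\lambda(\tau-\sigma)}d\bar W(\sigma)\,dW(\tau)$. It shows that $\E\,\Xi M$ is the integral over $\sigma<\tau$ of $e^{-\lambda(\tau-\sigma)}$ times
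$$\br_\lambda(\sigma)^\top\br(\tau)+\br(\sigma)^\top\br_\lambda(\tau)\quad(k=1),\qquad 2\,\bar\br_\lambda(\sigma)^\top\br(\tau)\quad(k=2).$$
In both cases $\lambda\E\,\Xi M\to2m$. By (\ref{theta}), $\E\,\Xi\hat\vartheta\to4m/k-2m/k=2m/k$.

If $\omega=0$, we use $\lambda\int Y=W(1)-Y(1)$. Centering changes $V$ by $O(\lambda^{-2})$ and preserves the eigenvalue bound. It adds $-2W(1)^2+O(\lambda^{-1/2})$ to (\ref{theta}). As $\int\br=\mathbf 0$, the variable $W(1)$ is independent of $(\bN,\bxi)$, and so $\E\,\Xi\hat\vartheta\to0$.

In all cases we have obtained
\begin{align*}
\lim\lambda\,\E\,\bN^\top\re(\mathbf a\hat\vartheta)&\le2m/k,\\
\lim\lambda\,\E\|\re(\mathbf a\hat\vartheta)\|^2&=(2/k)\,\E\|\bxi\|^2=2m,\\
\lim\lambda\,\E\,\mathbf Z^\top\mathbf B\mathbf Z&=(2/k)\,\E|\bN^\top\bxi|^2 .
\end{align*}
By (\ref{mean}),
$$\liminf_{\lambda\to\infty}\ \lambda(\E\,\mathcal T-s)\ge\kappa^2\Big(2m-\frac{4m}k+\frac2k\,\E|\bN^\top\bxi|^2\Big).$$
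For $k=2$ we use $\E|\bN^\top\bxi|^2\ge|\E\,\bN^\top\bxi|^2=m^2$. For $k=1$, Wick's formula gives
$$\E(\bN^\top\bxi)^2=m+m^2+\operatorname{tr}\Big[\Big(\int\br\br^\top\Big)^2\Big].$$
In both cases the lower limit is at least $\kappa^2m^2>0$.

Fix $\lambda$ with $\E\,\mathcal T>s=\E\chi_s^2$. Then $\Pp(\mathcal T>x)>\Pp(\chi^2_s>x)$ for some $x>0$. Take $\alpha_0=\Pp(\chi_s^2>x)$. Along the subsequence, $\liminf\Pp_{\theta_n}(\mathcal T_n>x)\ge\Pp(\mathcal T>x)>\alpha_0$, and the chosen coefficients are stationary for $n>\lambda$. \qed

\end{document}
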